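# A Cliff, Not a Slope: The Critical Coupling at Which Learned Communication Disappears

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan and Bera (2026) found that reinforcement learning discovers a two-bit protocol when two agents are physically uncoupled, and misses it when they are partially coupled. How much coupling does this take? We answer the question for a signaling game whose receiver also has a physical sensor of strength $c$. The agents learn by natural policy gradient, from Gaussian logits of scale $\sigma$, over an $R$-bit channel. As $\sigma\sqrt R\to0$ there is a sharp threshold at the vanishing coupling
$$c^*=\frac{\Gamma}{\log\big(1/(\sigma\sqrt R)\big)},$$
where $\Gamma$ is an explicit integral of the Fisher information of a receiver that learns from its sensor alone. Above $c^*$, the team ends at exactly the value of silence. Below $c^*$, it beats silence under a spectral non-crossing condition. For symmetric sensors and growing alphabets it succeeds perfectly, with probability tending to one. A sensor carrying almost no information can therefore take a four-target team from success $1$ to success $1/4+o(1)$. At fixed partial coupling, repairing the damage with bandwidth takes $\Theta(\sigma^{-2})$ bits, although two bits express the optimal protocol.

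## 1 Introduction

A robot that can infer part of its partner's knowledge from the object they both hold has less need of a message. It is natural to expect learned communication to fade accordingly, a little for each increase in coupling. The measurements of Chauhan and Bera (2026) do not look like that. Their learned sender reaches $0.983$ without coupling. Under partial coupling it is statistically indistinguishable from silence, while an engineered sender at the same rate reaches $0.936$. They trace the failure to discovery. Their theorems concern optimal protocols, and their arenas sample three levels of coupling, so the location and shape of the transition are left open.

We make coupling a continuous parameter in a tabular model and locate the transition exactly, in the limit of small initialization.

**The mechanism.** Random initialization gives each message a faint accidental meaning. The sender follows the receiver's bias, the receiver follows the sender's, and the accident grows exponentially. This growth needs an undecided receiver. A sensor of strength $c$ gives the receiver something else to learn, and settles its behavior in time of order $1/c$. The total amplification is therefore finite, about $e^{\Gamma/c}$. Communication emerges if this lifts the initial accident to order one.

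**Contributions:**

1. **A sharp critical coupling** (Section 3.3). We prove matching results on both sides of $c^*$, with an explicit constant.
2. **The shape of the matched-rate gap** (Section 4.1). For a noisy reading of the target and a growing alphabet, the gap is zero below $c^*$, jumps to nearly its largest possible value, and then falls linearly to zero.
3. **Which sensors are harmful** (Section 4.2). The constant $\Gamma$ is finite exactly when every reading singles out one most likely target.
4. **The price of repair** (Sections 4.3 and 4.4). We determine how much bandwidth restores discovery, and show that a competent receiver restores it with no extra bandwidth.

## 2 Related work

**Learning to signal.** The game without a sensor is due to Lewis (1969). Argiento et al. (2009) prove that urn reinforcement solves the equiprobable two-state game. Hu et al. (2011) show that larger games have suboptimal limits, as Pawlowitsch (2008) does for replicator dynamics. Calvano et al. (2026) show that a Q-learning sender leaves babbling when it faces a best-responding receiver with aligned quadratic preferences. Sahitaj et al. (2026) prove local convergence near strict separating equilibria. Eccles et al. (2019) explain failures of deep learners by joint exploration. None of these locates a threshold in receiver side information.

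**The closest result.** Huttegger (2007) shows that two-state replicator dynamics almost always reach signaling when the states are equiprobable, and fail on a set of positive measure otherwise. The idea that unequal beliefs can stabilize silence comes from this line of work. A set of positive measure, however, need not contain the near-uniform policies from which training starts. We determine when it does. Slightly unequal state frequencies are the special case of our model with a single sensor reading.

**Borrowed ideas.** An easy feature can starve a harder one of gradient (Pezeshki et al., 2021). Escape from a small initialization takes logarithmic time (Saxe et al., 2014). Integrating an instantaneous growth rate is standard in slow-passage problems (Baer et al., 1989). Our use of fortunate messages in a large alphabet is a lottery-ticket argument (Frankle and Carbin, 2019).

## 3 Method

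### 3.1 Setting

There are $n\ge2$ targets. A *sensor* is a finite set of readings $y$, with probabilities $q(y)>0$ and distributions $P_y$ on $[n]$. We assume $\sum_yq(y)P_y$ has full support. At coupling $c\in[0,1]$, the target and the reading have joint law
$$\Pr(x,y)=q(y)P^c_y(x),\qquad P^c_y(x)=cP_y(x)+\frac{1-c}{n}.$$
When $\sum_yq(y)P_y$ is uniform, so is the target. The receiver then gets a genuine reading with probability $c$, and an independent one otherwise.

The sender sees $x$ and draws one of $K\ge2$ messages with probability $\mu(m\mid x)\propto e^{\theta_m(x)}$. The receiver sees $(m,y)$ and guesses $a$ with probability $\pi(a\mid m,y)\propto e^{\phi_{m,y}(a)}$. Let $J$ be the probability that $a=x$. The best value without a channel is
$$J_{\rm sil}=\sum_yq(y)\max_xP^c_y(x).$$

Both agents follow natural policy gradient flow, in which each logit moves at the speed of its action value (Kakade, 2001). This is the small-step limit of KL-proximal policy updates:
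$$\dot\theta_m(x)=Q_m(x):=\sum_y\Pr(y\mid x)\,\pi(x\mid m,y),\qquad \dot\phi_{m,y}(a)=p_{m,y}(a):=\Pr(x=a\mid m,y).\tag{1}$$
Differentiating $J$ gives
$$\dot J=\mathbb E_x\operatorname{Var}_{m\sim\mu(\cdot\mid x)}Q_m(x)+\mathbb E_{m,y}\operatorname{Var}_{a\sim\pi(\cdot\mid m,y)}p_{m,y}(a)\ge0.\tag{2}$$
Hence $J$ has a limit $J_\infty$.

### 3.2 Rate and initialization

The rate is $R=\log_2K$. All initial logits are independent $\mathcal N(0,\sigma^2)$. The largest of them has order
$$\epsilon=\sigma\sqrt R.$$
We fix $n$ and the sensor, and take limits along any sequence of $(c,\sigma,K)$ such that
$$\epsilon\to0,\qquad c\log(1/\epsilon)\to\gamma\in[0,\infty].$$

### 3.3 The threshold

From zero logits the messages stay meaningless, and the receiver plays $\pi_y^\tau=\operatorname{softmax}(\tau P_y)$ at $\tau=ct$. Write $\operatorname{Cov}(p)=\operatorname{diag}(p)-pp^\top$. This receiver's average Fisher information defines our constant:
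$$F(\tau)=\sum_yq(y)\operatorname{Cov}(\pi_y^\tau),\qquad \kappa(\tau)=\sqrt{\frac{\lambda_{\max}(F(\tau))}{n}},\qquad \boxed{\ \Gamma=\int_0^\infty\kappa(\tau)\,d\tau\ }$$

We use three properties that a sensor may have.

| property | content |
|---|---|
| decisive | Each $P_y$ has a unique largest entry, at $a_y$. |
| regular | The multiplicity of $\lambda_{\max}(F(\tau))$ is constant on $\tau>0$. |
| symmetric | Each permutation of the targets, together with some permutation of the readings, preserves $q(y)$ and $P_y(x)$. |

For a symmetric sensor, $F(\tau)$ commutes with all permutations, so it is scalar on the zero-sum vectors. Symmetric sensors are therefore regular, as is every sensor with $n=2$. Section 4.2 shows that $\Gamma<\infty$ exactly for decisive sensors.

**T1: Silence above the threshold.** *Let $\gamma>\Gamma$, with $K$ varying arbitrarily. With probability tending to one, $J_\infty=J_{\rm sil}$ and $\pi(a_y\mid m,y)\to1$ for every $m$ and $y$.*

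**T2: Communication below the threshold.** *Let $\gamma<\Gamma$, let the sensor be regular, and fix $K\ge2$. For each $\eta>0$ there is $\delta>0$ such that $\liminf\Pr(J_\infty\ge J_{\rm sil}+\delta)\ge1-\eta$.*

**T3: Perfect communication below the threshold.** *Let $\gamma<\Gamma$ and let the sensor be symmetric. If $K\ge n$ is fixed, then $\liminf\Pr(J_\infty=1)>0$. If $K\to\infty$, then $\Pr(J_\infty=1)\to1$.*

T1 and T2 make the threshold sharp at every fixed rate, including two bits. Appendices A and B give full proofs.

## 4 Results

### 4.1 Learned value by coupling regime

The *noisy-label* sensor has $n$ equally likely readings and $P_y=e_y$. With $z=e^\tau$,
$$\kappa^2=\frac{1-|\pi_y^\tau|^2}{n(n-1)}=\frac{2z+n-2}{n(z+n-1)^2}.$$
Substituting $w^2=2z+n-2$ and taking partial fractions gives
$$\Gamma_n=\frac4{\sqrt n}\int_{\sqrt n}^\infty\frac{w^2\,dw}{(w^2+n)(w^2-n+2)}=\frac1{n-1}\left(\frac\pi2+2\sqrt{1-\tfrac2n}\,\operatorname{artanh}\sqrt{1-\tfrac2n}\right).$$
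Thus $\Gamma_2=\pi/2$ and $\Gamma_4\approx0.939$. Put $c^*=\Gamma_n/\log(1/\epsilon)$, fix $\eta\in(0,1)$, and let $K\to\infty$ at any speed consistent with $\epsilon\to0$. By T1 and T3, the following values hold with probability tending to one.

| coupling | silence | engineered | learned |
|---|---|---|---|
| $c\le(1-\eta)c^*$ | $1/n+o(1)$ | $1$ | $1$ |
| $(1+\eta)c^*\le c<1$ | $c+(1-c)/n$ | $1$ | $c+(1-c)/n$ |
| $c=1$ | $1$ | $1$ | $1$ |

These are the three regimes that Chauhan and Bera report. The theorems add that the middle regime fills almost the whole coupling axis, and that the gap is largest at its weakly coupled edge. At that edge the sensor carries only $O(c^2)=O(\log^{-2}(1/\epsilon))$ bits about the target.

### 4.2 Decisiveness, not information

We have $v^\top\operatorname{Cov}(p)v=\sum_{a<b}p_ap_b(v_a-v_b)^2$. For a decisive sensor every product $\pi_y^\tau(a)\pi_y^\tau(b)$ with $a\ne b$ decays exponentially, so $\Gamma<\infty$. If some reading leaves a tie at the top, one product stays above $n^{-2}$, so $\Gamma=\infty$.

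Consider a sensor that shows the target with probability $0.99$ and is otherwise blank. It is symmetric and has $\Gamma=\infty$, so T2 and T3 apply at every finite $\gamma$. Now replace the blank by a random guess. This only discards information, yet it gives $\Gamma=\Gamma_n/0.99$ and so creates a cliff.

### 4.3 What extra bits buy

Bandwidth enters the threshold only through $\sigma\sqrt R$. Take a symmetric sensor and $c=\gamma_0/\log(1/\sigma)$ with $\gamma_0>\Gamma$. If $R=\sigma^{-2\alpha+o(1)}$ with $0\le\alpha<1$, then $\gamma=\gamma_0(1-\alpha)$. The critical rate is therefore
$$R=\sigma^{-2(1-\Gamma/\gamma_0)+o(1)}\ \text{bits}.$$
At constant coupling we obtain the order exactly.

**Corollary 1.** *Fix a decisive sensor and $0<c<1$. There are $r_1,r_2>0$ such that, with probability tending to one as $\sigma\to0$, we have $J_\infty=J_{\rm sil}$ if $R\le r_1\sigma^{-2}$, and $J_\infty=1$ if $R\ge r_2\sigma^{-2}$.*

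### 4.4 Warm starts

The model also reproduces the warm-start rescue.

**Corollary 2.** *Fix any sensor, $c<1$ and $K\ge n$. There is $\ell'$ with the following property. Suppose the sender's initial logits lie in $[-1,1]$, and each target $x$ has a message $m_x$ with $\phi_{m_x,y}(x)-\phi_{m_x,y}(a)\ge\ell'$ for all $y$ and all $a\ne x$. Then $J_\infty=1$.*

## 5 Discussion and limitations

- **A tabular, one-step model.** The theorems give a mechanism that produces the reported pattern. They do not show that it caused the MuJoCo results, and we ran no experiments.
- **Exact natural gradients.** Sampling noise and entropy bonuses are not covered, and either may make the silence temporary. For Euclidean gradients we prove a polynomial delay (Appendix C), but no threshold.
- **Small alphabets.** At fixed $K\ge n$ we prove perfect success only with positive probability. For asymmetric sensors we prove only a gain over silence.
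- **Crossings and the critical window.** For sensors that are not regular, T1 holds but we do not claim that it is sharp. We also leave $\gamma=\Gamma$ open.

## 6 Conclusion

A physical side channel can stop a protocol from emerging long before it makes the protocol unnecessary. It needs only to settle the receiver's behavior before the messages acquire meaning, and $\Gamma$ measures exactly how much amplification is available until then. Reports of emergence should therefore state the initialization scale along with the coupling and the rate.

## LLM disclosure

This manuscript, including its proofs, was written by a language model.

## References

- Argiento, Pemantle, Skyrms and Volkov (2009). Learning to signal: analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications* 119.
- Baer, Erneux and Rinzel (1989). The slow passage through a Hopf bifurcation. *SIAM Journal on Applied Mathematics* 49.
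- Calvano, Possnig and Tolvanen (2026). The algorithmic advantage: how reinforcement learning generates rich communication. arXiv:2602.12035.
- Chauhan and Bera (2026). Emergence, not bandwidth: physical coupling and the limits of learned multi-agent communication. arXiv:2609.34373.
- Eccles, Bachrach, Lever, Lazaridou and Graepel (2019). Biases for emergent communication in multi-agent reinforcement learning. *NeurIPS*.
- Frankle and Carbin (2019). The lottery ticket hypothesis. *ICLR*.
- Hu, Skyrms and Tarrès (2011). Reinforcement learning in signaling game. arXiv:1103.5818.
- Huttegger (2007). Evolution and the explanation of meaning. *Philosophy of Science* 74.
- Kakade (2001). A natural policy gradient. *NeurIPS*.
- Kato (1976). *Perturbation Theory for Linear Operators*. Springer.
- Lewis (1969). *Convention*. Harvard University Press.
- Mei, Xiao, Szepesvári and Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
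- Pawlowitsch (2008). Why evolution does not always lead to an optimal signaling system. *Games and Economic Behavior* 63.
- Pezeshki et al. (2021). Gradient starvation: a learning proclivity in neural networks. *NeurIPS*.
- Sahitaj, Tsikiridis and Bichler (2026). On the convergence of first-order methods in signaling games. arXiv:2611.10619.
- Saxe, McClelland and Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

## A Coordinates and two lemmas

Constants $C$ and $O(\cdot)$ depend only on $n$ and the sensor unless stated otherwise. Norms $|\cdot|$ are Euclidean, and differential inequalities hold almost everywhere. Let $H$ be the zero-sum subspace of $\mathbb R^n$, with orthogonal projection $\Pi$.

The matrix $F(\tau)$ is positive definite on $H$, and $\kappa\le1$. Since $|\partial_\tau\log\pi_y^\tau(a)|\le1$, the quadratic form in Section 4.2 shows that $|\kappa'|\le\kappa$.

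**Deviation from silence.** For each message define $z_m=(s_m,(u_{m,y})_y)$ by
$$s_m(x)=\log(K\mu(m\mid x)),\qquad u_{m,y}=\Pi(\phi_{m,y}-ctP_y).$$
Then (1) becomes $\dot z_m=f(t,z_m)-(b(t),0)$, where $f=(f^s,f^u)$ and
$$f^s(x)=\sum_y\Pr(y\mid x)\big[\operatorname{softmax}(ctP_y+u_y)-\pi_y^{ct}\big](x),\qquad f^u_y=\frac{P_y^ce^s}{\langle P_y^c,e^s\rangle}-P_y^c,$$
$$b(x)=\frac1K\sum_me^{s_m(x)}f^s(t,z_m)(x).$$
Products and exponentials of vectors are entrywise. We have $f(t,0)=0$, and the first two $z$-derivatives of $f$ are bounded uniformly in $t,c,z$. Because $\Pr(y\mid x)=q(y)+O(c)$ and $P_y^c(x)=1/n+O(c)$, the derivative at $z=0$ is $L(ct)+O(c)$, where
$$L(\tau)(s,u)=\Big(\sum_yq(y)\operatorname{Cov}(\pi_y^\tau)u_y,\ (\Pi s/n)_y\Big).$$

Put $D=\max_m|z_m|$ and $\Delta=\max_{m,m'}|z_m-z_{m'}|$. The term $b$ cancels in a difference $\zeta=z_m-z_{m'}$, so
$$\dot\zeta=L(ct)\zeta+O\big((c+D)|\zeta|\big).\tag{3}$$
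Since $K^{-1}\sum_me^{s_m(x)}=1$, we have $\min_ms_m(x)\le0\le\max_ms_m(x)$. Hence $|s_m|\le C\Delta$. Also $|\dot u_m|\le C|s_m|$, and therefore
$$D(t)\le D(0)+C\Delta(t)+C\int_0^t\Delta.\tag{4}$$
Finally, $D(0)$ is at most $C$ times the largest absolute initial logit. A Gaussian union bound over the $O(2^R)$ logits gives, for $\lambda\ge0$,
$$\Pr(\max|\text{logit}|>2\epsilon+\lambda\sigma)\le Ce^{-\lambda^2/2}.\tag{5}$$
None of these constants depends on $K$.

**Lemma 1 (amplification).** *Fix $\beta\in[0,1]$ and put $k=\kappa(ct)+\beta$. For $\zeta=(s,u)$ with $u_y\in H$, let*
$$w=\sum_yq(y)u_y,\qquad d=\max_y|u_y-w|,\qquad N(\zeta)=|s|+nk|w|+d/k.$$
*Then $k|\zeta|/C\le N\le C|\zeta|/k$. If $\dot\zeta=L(ct)\zeta+\rho$, then $\dot N\le(k+c)N+C|\rho|/k$.*

*Proof.* The comparison follows from $k\le2$. The $s$-component of $L\zeta$ is $Fw+\sum_yq(y)\operatorname{Cov}(\pi_y^\tau)(u_y-w)$, whose norm is at most $nk^2|w|+d$. Under $L$, all $u_y$ move with the same velocity $\Pi s/n$. So $d$ is unchanged, and $nk|w|$ grows at speed at most $k|s|$. These contributions sum to $kN$. The change in $k$ adds at most $cN$, because $|\dot k|\le ck$. The remainder adds at most $C|\rho|/k$. ∎

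**Lemma 2 (lock-in).** *Let $c<1$ and $\ell\ge\ell_c:=\log(9n/(1-c))$. Suppose that at some time each target $x$ has a message $m$ such that, for all $x'\ne x$ and all $y$,*
$$s_m(x)-s_m(x')\ge\ell,\qquad \phi_{m,y}(x)-\phi_{m,y}(x')\ge\ell.$$
*Then $J_\infty=1$.*

*Proof.* Call that time $0$, and fix $x$ and its message $m$. Write $V(x)=\sum_{m'}\mu(m'\mid x)Q_{m'}(x)$, so that $\dot s_m=Q_m-V$.

Suppose the sender differences have stayed at least $\ell-1$. Since $P_y^c(x)\ge(1-c)/n$,
$$p_{m,y}(x)\ge\frac{P_y^c(x)}{P_y^c(x)+e^{1-\ell}}\ge\frac34.$$
The receiver differences then grow at speed at least $1/2$, so $1-\pi(x\mid m,y)\le\alpha(t):=ne^{-\ell-t/2}$. Hence $Q_m(x)\ge1-\alpha$ and $Q_m(x')\le\alpha$, which gives
$$\frac d{dt}\big[s_m(x)-s_m(x')\big]\ge(1-V(x))+V(x')-2\alpha\ge-2\alpha.\tag{6}$$
As $\int_0^\infty2\alpha\le4/9$, the sender differences never fall to $\ell-1$.

Now $\frac d{dt}\log\mu(m\mid x)\ge1-V(x)-\alpha$, while $\log\mu\le0$. So $\int_0^\infty(1-V(x))\,dt<\infty$ for each $x$. Thus $1-J$ is integrable, and $J_\infty=1$. ∎

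## B Proofs

### B.1 T1: the receiver commits first

Since $\Gamma<\infty$, the sensor is decisive. Let $\omega\in(0,1]$ be the smallest gap between the two largest entries of any $P_y$. We prove a deterministic statement. There is $C_0$ such that, for all $K$ and all $c\in(0,1]$, the conclusion of T1 holds whenever
$$D(0)\le\exp\big(-\Gamma/c-C_0c^{-2/3}\log(2/c)\big).\tag{7}$$

**The trap.** Suppose $D(0)\le1/2$, and suppose $\max_m\|s_m\|_\infty\le c\omega/8$ up to time $t$. Tilting a distribution by $e^s$ changes each entry by at most $2\|s\|_\infty$. So $p_{m,y}(a_y)-p_{m,y}(a)\ge c\omega/2$ for $a\ne a_y$, and
$$1-\pi(a_y\mid m,y)\le Ce^{-c\omega t/2}.\tag{8}$$
Each $Q_m(x)$ is then within $Ce^{-c\omega t/2}$ of a number that does not depend on $m$. Hence $\|\dot s_m\|_\infty\le Ce^{-c\omega t/2}$.

Choose $t_1=C_1c^{-1}\log(2/c)$, with $C_1$ so large that this last bound integrates to less than $c\omega/16$ over $[t_1,\infty)$. If $D\le c\omega/16$ on $[0,t_1]$, then $\|s_m\|_\infty$ never reaches $c\omega/8$. In that case (8) holds forever, and $J_\infty=J_{\rm sil}$.

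**Reaching the trap.** While $D\le c\omega/16$, apply Lemma 1 to (3) with $\beta=c^{1/3}$:
$$\dot N\le\big(k+c+Cc/k^2\big)N\le\big(\kappa(ct)+Cc^{1/3}\big)N.$$
Together with (4), this gives for $t\le t_1$
$$D(t)\le C(1+t_1)\,c^{-2/3}\,D(0)\exp\big(\Gamma/c+Cc^{1/3}t_1\big).$$
For large $C_0$, condition (7) makes the right side smaller than $c\omega/16$. By continuity the bound on $D$ holds on all of $[0,t_1]$.

**The random start.** Take $\gamma'$ with $\Gamma<\gamma'<\gamma$. Eventually $1/c\le\log(1/\epsilon)/\gamma'$, so the right side of (7) is at least $\epsilon^{\Gamma/\gamma'+o(1)}$. By (5), $D(0)/\epsilon$ is bounded in probability. So (7) holds with probability tending to one. ∎

### B.2 T2: the fastest mode escapes

Here $\gamma<\infty$, so $c\to0$. Fix $\tau_1$ with $\int_0^{\tau_1}\kappa>\gamma$. Constants may now depend on $\tau_1$ and $K$. We read $\tau/0$ as $\infty$.

**Diagonalization.** We use Rellich's theorem: a real-analytic one-parameter family of symmetric matrices has analytic eigenvalue branches and analytic eigenprojections (Kato, 1976, Theorem II.6.1). By regularity, the top branch of $F$ meets no other branch on $\tau>0$. Its projection $E(\tau)$ is thus smooth on $[0,\tau_1]$.

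On $H$, put $S=(F/n)^{1/2}$. Let $\kappa_2$ be the largest eigenvalue of $S$ on the kernel of $E$, or $0$ if that kernel is trivial. Then $\kappa_2$ is continuous, and $\kappa_2\le\kappa$ with strict inequality for $\tau>0$.

For a difference $\zeta=(s,u)$ of two messages, define
$$\tilde w=F^{-1}\sum_yq(y)\operatorname{Cov}(\pi_y^\tau)u_y,\qquad \xi_\pm=\Pi s\pm nS\tilde w.$$
With $\tau$ frozen, $\dot\zeta=L\zeta$ gives $\dot s=F\tilde w$ and $\dot{\tilde w}=\Pi s/n$. So $\dot\xi_\pm=\pm S\xi_\pm$, while $u_y-\tilde w$ and $\sum_xs(x)$ are constant.

Let $A=|E\xi_+|$, and let $B$ be the norm of the remaining coordinates
$$\Big((I-E)\xi_+,\ \xi_-,\ (u_y-\tilde w)_y,\ \sum_xs(x)\Big).$$
Then $A+B$ is comparable to $|\zeta|$. The coordinate map changes at speed $O(c)$. For $ct\le\tau_1$, equation (3) therefore gives
$$\dot A\ge\kappa A-C(c+D)(A+B),\qquad \dot B\le\kappa_2B+C(c+D)(A+B).$$
The ratio $\varrho=B/A$ satisfies
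$$\dot\varrho\le-(\kappa-\kappa_2)\varrho+C(c+D)(1+\varrho)^2.\tag{9}$$

**Growth.** Initially $\zeta/\sigma$ is a fixed nondegenerate Gaussian. So there is $r\ge1$ such that, with probability at least $1-\eta$, we have $D(0)\le r\sigma$, and every pair of distinct messages has $A(0)\ge\sigma/r$ and $\varrho(0)\le r$. Work on this event, and write $C_r$ for constants that also depend on $r$.

Take a small $h>0$. Stop at the first time $t_*$ when $ct=\tau_1$, or $D=h$, or some ratio equals $2r$. Until then
$$\dot A\ge\big(\kappa-C_r(c+h)\big)A\ge A/C.\tag{10}$$
Let $A^*$ be the largest $A$ over all pairs. We have $\Delta\le C_rA^*$, $D(0)\le r^2A^*(0)$ and $A^*\le CD$. Exponential growth and (4) now give
$$D(t)\le C_rA^*(t),\qquad \int_0^tD\le C_rA^*(t)\le C_rh.\tag{11}$$

No ratio reaches $2r$. For $t\le\tau_0/c$, (9) and (11) give $\varrho\le r+C_r(\tau_0+h)$, which is below $2r$ for small $\tau_0$ and $h$. On $[\tau_0,\tau_1]$ the gap $\kappa-\kappa_2$ is bounded below. After decreasing $h$, (9) is negative at $\varrho=2r$ there.

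The process also stops before $\tau_1/c$. For $c=0$ this follows from (10). For $c>0$, reaching $\tau_1/c$ would give
$$A\ge\frac\sigma r\exp\Big(\frac1c\Big[\int_0^{\tau_1}\kappa-C_r(c+h)\tau_1\Big]\Big).$$
For small $h$ this diverges, since $c\log(1/\sigma)\to\gamma$. That contradicts $A\le Ch$. Hence $D(t_*)=h$.

**From growth to reward.** By (11), some pair has $A\ge h/C_r$ at time $t_*$. The $E\xi_+$ coordinate of $L\zeta$ has norm $\kappa A$. So, for small $h$, (3) gives $|\dot\zeta|\ge h/C_r$. On the other hand,
$$\dot\zeta=\big(Q_m-Q_{m'},\ (p_{m,y}-p_{m',y})_y\big).$$
At $t_*$, all probabilities weighting the variances in (2) are at least $1/C$. Therefore $\dot J\ge|\dot\zeta|^2/C\ge h^2/C_r$.

The quantities $\mu,\pi,Q,p$ have bounded time derivatives, so $|\ddot J|\le C$. Since $J$ is nondecreasing, it gains at least $h^4/C_r$ in total. Both $J(0)$ and $J_{\rm sil}$ tend to $1/n$, which proves T2. ∎

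### B.3 T3: one message for each target

Choose $\tau_1$ as in B.2. Constants may depend on $\tau_1$, but not on $K$. We use Lemma 1 with $\beta=0$, and put
$$\kappa_0=\min_{[0,\tau_1+1]}\kappa>0,\qquad g(t)=\exp\int_0^t\kappa(ct')\,dt'.$$
For $ct\le\tau_1$ we have $\int_0^tg\le g(t)/\kappa_0$. Symmetry gives $F=n\kappa^2\Pi$.

**Step 1: a symmetric reference.** Given distinct messages $m_1,\dots,m_n$, let $z^\circ$ be the solution that starts from $\theta_{m_x}=\epsilon'e_x$, with all other logits zero. Here $\epsilon'=\sigma\sqrt{2\log K}=\epsilon\sqrt{2\log2}$.

For $\delta\in(0,1/2]$, let $\mathcal G_\delta$ be the event that all initial logits lie in $[-2\epsilon,2\epsilon]$, and that for some choice of $m_1,\dots,m_n$:

- the logits of each $m_x$ are within $\delta\epsilon$ of their reference values;
- each message's largest deviation from its reference logits, averaged over all messages, is at most $\delta\epsilon$.

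For fixed $K\ge n$, this event has positive probability independent of $\sigma$.

For $K\to\infty$, its probability tends to one. To see this, split the messages into $n$ nearly equal blocks, and let $m_x$ maximize $\theta_m(x)$ in block $x$. This maximum and the largest absolute logit overall are both $(1+o_P(1))\epsilon'$, and $\epsilon'<2\epsilon$. The other logits of $m_x$ are $O_P(\sigma)=o_P(\epsilon)$. The average deviation is $O_P(\sigma+\epsilon/K)=o_P(\epsilon)$.

It remains to prove $J_\infty=1$ on $\mathcal G_\delta$ for one sufficiently small constant $\delta$.

**Step 2: the small-amplitude phase.** Consider either the true or the reference solution. While $ct\le\tau_1$ and $\int_0^tD\le1$, Lemma 1 and (3) give $\Delta\le C\epsilon g$. By (4), $D\le C_2\epsilon g$.

Define $T$ by $\epsilon g(T)=h:=\kappa_0/(2C_2)$. Since $\int_0^{\tau_1}\kappa>\gamma$, eventually $T$ exists and $cT<\tau_1$. By continuity, both solutions satisfy
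$$D\le\tfrac12\ \text{ on }[0,T],\qquad \int_0^TD\le\tfrac12.$$
From here on, $D$ denotes the larger of their two amplitudes.

**Step 3: the reference locks in.** The equations and the reference start are invariant under permuting the targets together with the corresponding readings and messages $m_x$. By uniqueness, so is $z^\circ$. Thus $b^\circ$ is a constant vector, and $s^\circ_{m_x}$ equals $ve_x$ plus a constant vector, where $v(0)=\epsilon'$. Define
$$\psi(v)=\frac{e^v-1}{e^v+n-1},\qquad U(t)=\int_0^t\psi(v).$$
For the message $m_x$, while $v\ge0$,
$$\dot u_y=(e_x-P_y^c)\frac{P_y^c(x)(e^v-1)}{1+P_y^c(x)(e^v-1)}=\psi(v)\big(\Pi e_x+O(c)\big).$$
Hence $u_y=U\Pi e_x+O(cU)$. Substitute this into $f^s$. The leading term sums to zero and takes the same value at all $x'\ne x$. Therefore
$$\dot v=\Psi(ct,U)+O(cU),\qquad\dot U=\psi(v),\tag{12}$$
where
$$\Psi(\tau,U)=\frac n{n-1}\sum_yq(y)\big[\operatorname{softmax}(\tau P_y+Ue_x)-\pi_y^\tau\big](x).$$

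The function $\Psi$ is increasing in $U$. For $\tau\le\tau_1+1$ it satisfies $\Psi\ge\min(U,1)/C$ and $\Psi=n\kappa^2U+O(U^2)$.

On $[0,T]$ we have $U\le CD$, and afterwards $\dot U\le1$. So for any constant $T'$, once $c$ is small enough, (12) gives
$$\dot v\ge\min(U,1)/C\quad\text{on }[0,T+T'],\tag{13}$$
with $C$ independent of $T'$. In particular $v$ stays positive, and both $v$ and $U$ are nondecreasing.

On $[0,T]$, put $\xi=v+n\kappa U$. Since $\psi(v)=v/n+O(v^2)$, equation (12) yields
$$\dot\xi\ge\big(\kappa-C(c+D)\big)\xi.$$
Hence $\xi(T)\ge\epsilon'g(T)/C\ge h/C$. So one of $v(T)$ and $U(T)$ exceeds a positive constant. By (12) and (13), both exceed a positive constant at time $T+1$, and both then grow at least linearly.

Let $\ell=\log(18n)$, which is at least $\ell_c$ for $c\le1/2$. We can fix a constant $T'$ such that $v\ge\ell+1$ and $U\ge\ell+\tau_1+3$ at time $T+T'$. For small $c$, the receiver's logit differences at that time are at least $U-O(cU)-ct\ge\ell+1$. The reference thus meets the hypotheses of Lemma 2 with slack $1$.

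**Step 4: the true solution follows.** Put $\chi_m=z_m-z_m^\circ$. Let $\nu$ be the equal mixture of the uniform laws on $[K]$ and on $\{m_1,\dots,m_n\}$. Define
$$\|\chi\|=\sum_m\nu_m|\chi_m|,\qquad Y=\sum_{m,m'}\nu_m\nu_{m'}N(\chi_m-\chi_{m'}).$$
On $\mathcal G_\delta$, both are initially at most $C\delta\epsilon$. This uses the fact that $\log(K^{-1}\sum_me^{\theta_m(x)})$ changes by at most $C$ times the average change in the bounded logits.

The terms $b$ and $b^\circ$ cancel in $\chi_m-\chi_{m'}$. So this difference evolves by $L(ct)$, with a remainder of size
$$O\big(c|\chi_m-\chi_{m'}|+D(|\chi_m|+|\chi_{m'}|)\big).$$
On $[0,T]$, Lemma 1 gives
$$\dot Y\le(\kappa+Cc)Y+CD\|\chi\|.\tag{14}$$

Next we bound $\|\chi\|$ by $Y$. Both solutions satisfy $K^{-1}\sum_me^{s_m(x)}=1$. By the mean value theorem, for each $x$ there are probability weights, each at most $e^{2D}/K$, under which $\chi^s_m(x)$ averages to zero. Hence
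$$|\chi_m^s|\le C\sum_{m'}\nu_{m'}|\chi_m-\chi_{m'}|.$$
Also $|\dot\chi_m^u|\le C|\chi_m^s|$. Therefore
$$\|\chi(t)\|\le\|\chi(0)\|+CY(t)+C\int_0^tY.$$

Put $Z(t)=\delta\epsilon+\max_{t'\le t}Y(t')/g(t')$. The last bound gives $\|\chi\|\le CZg$, and then (14) gives $\dot Z\le C(c+D)Z$. Since $\int_0^T(c+D)\le C$, we obtain $Z\le C\delta\epsilon$. Thus $\|\chi(T)\|\le C\delta$.

All velocities are bounded, so $D\le C(1+T')$ on $[T,T+T']$. On this interval the formula for $b$ gives $|b-b^\circ|\le C_{T'}\|\chi\|$. Gronwall's inequality yields
$$|\chi_{m_x}(T+T')|\le2n\|\chi(T+T')\|\le C_{T'}\delta.$$
Choose $\delta$ to make this less than $1/2$. Lemma 2 then applies to the true solution. ∎

### B.4 The corollaries

**Corollary 1.** At fixed $c$, the right side of (7) is a positive constant. Apply (5) with $\lambda=\sigma^{-1/2}$. If $R\le r_1\sigma^{-2}$, then $D(0)\le C\sqrt{r_1}+o(1)$ with probability tending to one. So (7) holds for small $r_1$.

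For the other direction, fix $x$. Call a message *good* if $\theta_m(x)$ and all the $\phi_{m,y}(x)$ exceed $\ell_c+2$, while its other logits are below $1$. Messages are good independently, each with probability at least $e^{-C_c/\sigma^2}$. If $R\ge r_2\sigma^{-2}$ with $r_2$ large, every target has a good message with probability tending to one. By Chebyshev's inequality, $K^{-1}\sum_me^{\theta_m(x)}\to1$ in probability for each $x$. So Lemma 2 applies at time zero. ∎

**Corollary 2.** Put $t_0=e^4K(\ell_c+4)$. Receiver differences change at speed at most $1$. So on $[0,t_0]$,
$$1-\pi(x\mid m_x,y)\le\alpha:=ne^{t_0-\ell'}.$$
Initially $\mu(m_x\mid x)\ge e^{-2}/K$, and its logarithm falls at speed at most $\alpha$. For large $\ell'$, every target therefore has $V(x)\ge(1-\alpha)e^{-3}/K$ throughout $[0,t_0]$.

By the first inequality in (6), the sender differences grow at speed at least $e^{-4}/K$. They start at $-4$ or above, so they reach $\ell_c$ by time $t_0$. Taking also $\ell'\ge t_0+\ell_c$, Lemma 2 applies. ∎

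## C What remains under Euclidean gradients?

**Proposition.** *Replace (1) by Euclidean gradient flow of $J$ in the logits. Fix $K$ and a decisive sensor. There is $b_0>0$ such that, for every $c\in(0,1]$, with probability tending to one as $\sigma\to0$,*
$$J(t)\le J_{\rm sil}+O(\sqrt\sigma)\qquad\text{for all }t\le(\sigma^{-b_0c}-1)/c.$$

This delay is logarithmic in $1/\sigma$ in the limit $c\to0$, and polynomial at every fixed positive coupling.

*Proof.* Constants may depend on $K$. From zero logits, $\theta$ stays zero. For every message, the receiver follows
$$\dot\phi_y=\frac{cq(y)}K\operatorname{Cov}(\pi_y)P_y.$$
We bound this path as in Mei et al. (2020). Put $\rho=P_y(a_y)-\langle\pi_y,P_y\rangle$. The derivative of $\phi_y(a_y)-\phi_y(a)$ is at least $(cq(y)/K)(\pi_y(a_y)-\pi_y(a))\rho$. So $a_y$ remains a most likely action, and $\pi_y(a_y)\ge1/n$. Consequently
$$\dot\rho=-\frac{cq(y)}K|\operatorname{Cov}(\pi_y)P_y|^2\le-\frac{c\rho^2}C.$$
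With $\omega$ as in B.1, this gives $1-\pi_y(a_y)\le\rho/\omega\le C/(1+ct)$. The same bound holds, with a larger constant, within logit distance $1$ of this path.

Now $J-J_{\rm sil}$ is a linear combination of the probabilities $\pi(a\mid m,y)$ with $a\ne a_y$. Its coefficients have bounded derivatives in $\theta$. The first two derivatives of each such probability are at most a constant times that probability. So the Hessian of $J$ is $O(1/(1+ct))$ within distance $1$ of the path.

By Gronwall's inequality, the distance to the path grows by at most a factor $(1+ct)^{C/c}$ while it stays below $1$. It starts at $O_P(\sigma)$. With $b_0=1/(3C)$, it therefore stays below $\sqrt\sigma$ on the stated interval, with probability tending to one. The path has value at most $J_{\rm sil}$, and $J$ is Lipschitz in the logits. ∎
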